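# Regret for Not Having Acted Sooner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Internal, swap and wide range regret compare an online algorithm to modified copies of itself, where the modification at time $t$ uses only what has happened by time $t$. We study modifications that use the algorithm's *later* decisions. The simplest one makes every decision $k$ steps sooner. Against it, standard algorithms have linear regret even with two actions.

We show that a single algorithm over $N$ actions has regret $O(\sqrt T\log N\log^5T)$ against all advances $k=1,\dots,T$ simultaneously. This includes external regret, so it is optimal up to logarithmic factors. For any $K$ rules that swap actions and bring decisions forward while keeping their order, we obtain $O(T^{3/4}\log^{1/4}(2K)\log^{1/2}N)$. If the order may change, the minimax regret for two actions and $T$ rules is $T/\log T$, up to a factor of $\log\log T$. Finally, $O(\log T)$ time selection functions raise the regret for plain advances to $\Omega(T/\log^2T)$. Our upper bounds are information-theoretic: the algorithms are not shown to run in polynomial time.

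## 1. Introduction

Blum and Mansour (2007) explain regret through a client who inspects the record of an online algorithm and points to a simple change that would have lowered its loss. Their most general changes are modification rules, which rewrite each action as a function of the history. The client, however, speaks after the fact and holds the whole record. One very common complaint is not a modification rule at all: "your decisions were fine, but you should have made each of them a week sooner." Can an online algorithm protect itself against this complaint?

Suppose the algorithm plays distributions $p^1,\dots,p^T$ over $N$ actions. The client picks an advance $k$, plays $p^{t+k}$ at time $t$, and fills the last $k$ steps with an action of his choice. We call the most he can save the *advance regret*. The choice $k=T$ gives external regret, so the algorithm has to react to the losses. But each reaction makes the advanced copy clairvoyant, since $p^{t+k}$ depends on the very loss it is charged for. The obvious defense is to move slowly. Exponential weights with rate $\eta$ moves $O(\eta k)$ in $k$ steps, which leads to a bound of $O(\sqrt{kT\log N})$ for advances up to $k$. This is the rate familiar from delayed feedback (Weinberger and Ordentlich, 2002), and it says nothing when $k$ is unrestricted.

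Our main result is that the dependence on $k$ can be removed altogether. There is an algorithm with advance regret $O(\sqrt T\log N\log^5T)$ on every loss sequence (Theorem 12). Thus an algorithm can do nearly as well as the best action while an early look at its own decisions, by any fixed lead, is worth almost nothing.

We then ask how much more the client may be allowed. He may want to change actions as well as dates, or to bring different decisions forward by different amounts. As long as he keeps their order, we obtain regret of order $T^{3/4}$, with logarithmic dependence on the number of rules (Theorem 5). If he may reorder decisions, no polynomial rate of convergence is possible. With two actions and $T$ rules the regret can be forced to be $\Omega(T/\log T)$ (Theorem 13), while $O(T\log\log T/\log T)$ is always achievable (Theorem 14).

The lower bound also shows that looking ahead interacts badly with time selection. For ordinary modification rules, $M$ time selection functions cost a factor of about $\sqrt{\log M}$. For advances, $O(\log T)$ of them already force regret $\Omega(T/\log^2T)$.

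**Related work.** The closest notion is the wide range regret of Lehrer (2003). For $K$ rules and $M$ time selection functions, Blum and Mansour (2007) bound it by $O(\sqrt{TN\log MK})$, and Khot and Ponnuswami (2008) remove the factor $N$. Mohri and Yang (2014, 2017) treat rules given by finite-state transducers. All these rules read only past and present actions, and we know of no earlier treatment of advance regret. Abdelraouf and Shamma (2026) compare a learner with anticipatory variants of itself, but those variants are causal algorithms.

Several of our tools are borrowed. Passing to a known prior by the minimax theorem is standard (Abernethy et al., 2009). Charging regret to the entropy of a hidden comparator follows Russo and Van Roy (2016) and Bubeck et al. (2015). Our fixed-point equations are analogues of the equation $p=pQ$ of Blum and Mansour (2007). The potential $\psi$ below is a variant of the hyperbolic entropy of Ghai et al. (2020), and Claim 7 uses a classical argument for BMO martingales (Garsia, 1973). Section 6 uses the telescoping average of Dagan et al. (2024) and Peng and Rubinstein (2024), together with subsampling as in Awerbuch and Kleinberg (2004) and Cesa-Bianchi et al. (2005).

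## 2. Model and Preliminaries

We use the full information model with $N\ge2$ actions and $T\ge2$ steps. At time $t$ the algorithm $H$ chooses a distribution $p^t$ as a function of $\ell^1,\dots,\ell^{t-1}$. It then sees $\ell^t\in[0,1]^N$ and pays $\ell^t\cdot p^t$. Our upper bounds hold for every loss sequence, and hence against adaptive adversaries.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $e_a$ is the point mass on action $a$, and $\lesssim$ hides an absolute constant. A map $F$ from actions to actions acts linearly on $\mathbb R^N$ by $F(e_i)=e_{F(i)}$, and it does not increase the norm.

**Definition 1** *A look-ahead rule $\phi=(\tau,F,a)$ consists of integers $\tau(t)\ge t$ for $t=1,\dots,T$, a map $F$ on actions, and an action $a$. At time $t$ it plays $f^t=F(p^{\tau(t)})$ if $\tau(t)\le T$, and $f^t=e_a$ otherwise. For a time selection function $I:\{1,\dots,T\}\to[0,1]$, the regret is*
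$$R_H(I,\phi)=\sum_{t=1}^T I(t)\,\ell^t\cdot(p^t-f^t),$$
*and we write $R_H(\phi)$ when $I\equiv1$. The rule is order-preserving if $\tau$ is nondecreasing. The advance rule $(k,a)$, for $1\le k\le T$, has $\tau(t)=t+k$ and $F$ the identity. The advance regret is $\max_{k,a}R_H((k,a))$.*

Rules and time selection functions do not depend on the losses. Swap regret corresponds to $\tau(t)=t$.

Two examples show that the usual algorithms fail. In both there are two actions, and at each step the *correct* one has loss 0 and the other has loss 1.

First, let action 1 be correct for $T/4$ steps and action 2 afterwards. Exponential weights with rate $1/\sqrt T$ favors action 1 until time $T/2$ and loses at least $T/8$. The rule $(T/4,2)$ loses $O(\sqrt T)$.

Second, consider projected gradient descent, which moves mass $1/n$ toward the correct action at each step, with $n\approx\sqrt T$. If the correct action alternates every $n$ steps, it loses $T/2-o(T)$. Advancing it by $n/2$ gives loss $T/4+o(T)$.

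### Reduction to a known prior

**Lemma 2** *Let $\Phi$ be a finite set of rules. Suppose that for every joint distribution of a rule $\phi\in\Phi$ and a loss sequence with entries in $\{0,1/T,\dots,1\}$, some algorithm has $E[R_H(\phi)]\le R$. Then some algorithm has $\max_{\phi\in\Phi}R_H(\phi)\le R+1$ on every loss sequence.*

**Proof** The algorithms for losses on the grid form a finite product of simplices. For a fixed rule and loss sequence, the regret is an affine function on this product. The minimax theorem therefore gives one algorithm with regret at most $R$ for all rules and all grid sequences. Run it on the losses rounded down to the grid. Rounding changes the regret by at most $1/T$ per step. ■

In Sections 3 and 4 we fix such a joint distribution, so the probability space is finite. For $t\le T$, let $\mathcal H_t$ be the history $\ell^1,\dots,\ell^{t-1}$. For $t>T$, let $\mathcal H_t$ contain everything, including $\phi$. We write
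$$E_t=E[\,\cdot\mid\mathcal H_t],\qquad \Delta_t=E_t-E_{t-1}.$$
We also use an observer who knows a *label* $\theta$, a function of $\phi$, from the start:
$$\hat E_t=E[\,\cdot\mid\mathcal H_t,\theta],\qquad \hat\Delta_t=\hat E_t-\hat E_{t-1}.$$
Both kinds of increments vanish for $t>T+1$.

### Two martingale estimates

Let $\psi(y)=\sum_i g(y_i)$, where $g(0)=g'(0)=0$ and $g''(u)=1/(|u|+1/N)$. This function is convex and nonnegative. On the ball $\|y\|\le4$ it is $\Lambda$-Lipschitz, where
$$\Lambda=\ln(1+4N).$$
By Cauchy–Schwarz, its Hessian on this ball satisfies $h^\top\nabla^2\psi(y)h\ge\|h\|^2/(\|y\|+1)\ge\|h\|^2/5$. Applying this to each step of the martingale $E_vZ$ gives, whenever $\|Z\|\le4$,
$$E_s\sum_{v>s}\|\Delta_vZ\|^2\le10\big(E_s\psi(Z)-\psi(E_sZ)\big).\tag{1}$$
This inequality and the next lemma also hold with hats. The lemma says that a bounded process with little drift cannot fluctuate much.

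**Lemma 3** *Let $z_t$ be adapted with $\|z_t\|\le4$. Suppose that $z_t=\mu E_tz_{t+1}+r_t$ for $t\le T$, where $\mu\in[0,1]$. Then*
$$E_s\sum_{v>s}\|\Delta_vz_v\|^2\le10\Lambda\,E_s\Big[\|z_{T+1}\|+\sum_{t=s}^T\|r_t\|\Big].$$

**Proof** We have $\psi(\mu y)\le\psi(y)$, so by (1),
$$\psi(z_t)\le\psi(E_tz_{t+1})+\Lambda\|r_t\|\le E_t\psi(z_{t+1})-\tfrac1{10}E_t\|\Delta_{t+1}z_{t+1}\|^2+\Lambda\|r_t\|.$$
Take $E_s$, sum over $t$, and use $\psi(z_s)\ge0$ and $\psi(z_{T+1})\le\Lambda\|z_{T+1}\|$. ■

The second estimate bounds the drift that a martingale acquires in the eyes of the observer.

**Lemma 4** *Let $m_v$ be $\mathcal H_v$-measurable vectors with $E_{v-1}m_v=0$, and let $b_v=\hat E_{v-1}m_v$. Let $\kappa\ge0$ be a function of $\theta$, let $\bar\kappa_v=E_v\kappa$, and let $\pi_s$ be the distribution of $\theta$ given $\mathcal H_s$. Then*
$$\Big(E_s\Big[\kappa\sum_{v>s}\|b_v\|\Big]\Big)^2\le2\,E_s\Big[\kappa\ln\frac1{\pi_s(\theta)}\Big]\cdot E_s\sum_{v>s}(\bar\kappa_{v-1}+\bar\kappa_v)\|m_v\|^2.$$

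**Proof** Let $P$ be the distribution of $\mathcal H_v$ given $\mathcal H_{v-1}$, and let $\hat P$ be its distribution given $\mathcal H_{v-1}$ and $\theta$. Write $\mathrm{KL}_v=\mathrm{KL}(\hat P\,\|\,P)$, and recall that $\sum(\sqrt{\hat P}-\sqrt P)^2\le\mathrm{KL}_v$. Since $b_v=\sum(\hat P-P)m_v$, Cauchy–Schwarz gives
$$\|b_v\|^2\le2\,\mathrm{KL}_v\cdot\big(\hat E_{v-1}\|m_v\|^2+E_{v-1}\|m_v\|^2\big).$$
By the chain rule, $\hat E_s\sum_{v>s}\mathrm{KL}_v=\ln(1/\pi_s(\theta))$. Also,
$$E_s\big[\kappa\big(\hat E_{v-1}\|m_v\|^2+E_{v-1}\|m_v\|^2\big)\big]=E_s\big[(\bar\kappa_v+\bar\kappa_{v-1})\|m_v\|^2\big].$$
A second application of Cauchy–Schwarz, over times and outcomes, finishes the proof. ■

## 3. Order-preserving rules

We start with a weaker bound that applies to many more rules and contains the first of our two ideas. The algorithm plays, up to a small damping, its expectation of what the modified algorithm will play. Its regret then comes from the surprises in its own forecasts. These are bounded by its drift (Lemma 3), and the drift is in turn bounded by the *square root* of the surprises (Lemma 4). So both are small.

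**Theorem 5** *For any set of $K$ order-preserving rules there is an algorithm whose regret against each of them is $O(T^{3/4}\log^{1/4}(2K)\log^{1/2}N)$.*

**Proof** Fix a prior as in Lemma 2 and take $\theta=\phi$. Let $A=\ln(2K)$ and $\delta=\Lambda^{1/2}(A/T)^{1/4}$. We show that the expected regret is $O(\delta T)$. This is trivial if $\delta>1/2$, so assume $\delta\le1/2$.

The algorithm plays the adapted sequence $x_1,\dots,x_T$ that solves
$$x_t=(1-\delta)E_tf^t+\delta e_1,$$
where $f$ is the result of applying $\phi$ to $x$. A solution exists because the right side is a contraction in the maximum, over times and outcomes, of the norm. Put $x_{T+1}=x_T$ and
$$d_t=E_tx_{t+1}-x_t,\qquad m_v=\Delta_vx_v,\qquad b_v=\hat E_{v-1}m_v,$$
$$V=E\sum_t\|d_t\|,\qquad Q=E\sum_v\|m_v\|^2,\qquad B=E\sum_v\|b_v\|.$$

For $t<T$ define
$$h_t=\begin{cases}\sum_{u=\tau(t)}^{\tau(t+1)-1}(\|d_u\|+\|b_{u+1}\|)&\text{if }\tau(t+1)\le T,\\ 2&\text{if }\tau(t)\le T<\tau(t+1),\\ 0&\text{otherwise.}\end{cases}$$
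Since $\tau$ is nondecreasing, the ranges of $u$ are disjoint and the middle case occurs at most once. Hence $E\sum_th_t\le V+B+2$.

In the first case $f^{t+1}-f^t=\sum_uF(d_u+m_{u+1})$, and every $u$ in the sum is at least $t$. Therefore, in all cases,
$$\|\hat E_t(f^{t+1}-f^t)\|\le\hat E_th_t,\qquad\|\hat E_{t+1}(f^{t+1}-f^t)\|\le\hat E_{t+1}h_t+\|m_{t+1}\|.\tag{2}$$

For $t<T$ we have $d_t=(1-\delta)E_t(f^{t+1}-f^t)$, and $d_T=0$. So (2) gives $V\le(1-\delta)(V+B+2)$. Together with Lemmas 3 and 4, this yields
$$V\le(B+2)/\delta,\qquad Q\le10\Lambda(1+V),\qquad B\le2\sqrt{AQ}.$$
It follows that $Q\lesssim\Lambda^2A/\delta^2$ and $V+B\lesssim\Lambda A/\delta^2$.

Since $\ell^t$ is part of $\mathcal H_{t+1}$, the expected regret at time $t$ is
$$E[\ell^t\cdot(x_t-E_{t+1}f^t)]\le2\delta+E\|\Delta_{t+1}f^t\|.$$
For $t<T$ we have $\Delta_{t+1}f^t=m_{t+1}/(1-\delta)-\Delta_{t+1}(f^{t+1}-f^t)$. By (2), its expected norm is at most $4E\|m_{t+1}\|+2Eh_t$. The total expected regret is thus at most
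$$2\delta T+4\sqrt{TQ}+2(V+B+3)\lesssim\delta T.$$
Lemma 2 completes the proof. ■

There are $(T+1)N^{N+1}$ rules with $\tau(t)=t+k$ and $0\le k\le T$. This gives the following extension of swap regret.

**Corollary 6** *There is an algorithm with regret $O\big(T^{3/4}(N\log N+\log T)^{1/4}\log^{1/2}N\big)$ against every combination of an advance and a swap function.*

## 4. A near-optimal bound on advance regret

To reach $\sqrt T$ we must drop the damping. Fix a prior over loss sequences and advance rules $(k,a)$, and take $\theta=k$. Set $x_t=e_a$ for $t>T$, and define $x_T,\dots,x_1$ backwards by
$$x_t=E_t\,x_{t+k}.\tag{3}$$
Equation (3) then holds for all $t\ge1$. The algorithm plays $p^t=x_t$. In words, it does today what it expects to be doing $k$ steps from now. If $k=T$ surely, this is Thompson sampling.

Without damping, the previous proof gives no bound on the drift, since drift created at one time is copied to earlier times again and again. Our second idea is to use the fact that a shift does not increase $\sum_t\psi(y_t)$, whereas taking a conditional expectation decreases it by the size of the surprises. So a sequence that nearly solves (3) and ends at zero has few surprises. We apply this to the difference between $x$ and a smoothed version of $x$, at every time scale.

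Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, let $\lambda_j=1-2^{-j}$ and $\kappa_j=\min(k,2^j)$, and define
$$(S_jz)_t=2^{-j}\sum_{r\ge0}\lambda_j^r\,z_{t+r},$$
$$x^j_t=E_t(S_jx)_t,\qquad m^j_v=\Delta_vx^j_v,\qquad b^j_v=\hat E_{v-1}m^j_v.$$
Here $S_0$ is the identity, so $x^0=x$. If $z$ is bounded and adapted, then $\Delta_vz_u=0$ for $u<v$, and hence
$$(S_jz)_t=E_t(S_jz)_t+\sum_{v>t}\lambda_j^{v-t}\Delta_v(S_jz)_v.\tag{4}$$
For $z=x$, the increments $\Delta_v(S_jx)_v$ are the vectors $m^j_v$.

Let $\beta$ be the least number, at least 2, such that
$$E_s\sum_{v>s}\|m^j_v\|^2\le\beta^2\quad\text{for all }j,\text{ all }s,\text{ and all histories.}$$
The claims below lead to the inequality $\beta^2\lesssim\Lambda J^5\beta$.

**Claim 7** *For all $i,j,s$ we have $E_s\big[\kappa_j\sum_{v>s}\|b^i_v\|\big]\lesssim\beta J\,E_s\kappa_j$.*

**Proof** We bound the two factors in Lemma 4, with $\kappa=\kappa_j\in[1,T]$.

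In the first factor, the values of $k$ with $\pi_s(k)\ge T^{-3}$ contribute at most $3\bar\kappa_s\ln T$. The others contribute at most $T\cdot T\cdot3T^{-3}\ln T$. So this factor is $O(J\bar\kappa_s)$.

For the second factor, let $\kappa^*_v=\max_{s\le u\le v}\bar\kappa_u$. Write $\kappa^*_v$ as $\bar\kappa_s$ plus the nonnegative adapted increments $\kappa^*_u-\kappa^*_{u-1}$ for $s<u\le v$. Since $E_u\sum_{v\ge u}\|m^i_v\|^2\le4+\beta^2\le2\beta^2$, exchanging the sums gives
$$E_s\sum_{v>s}\kappa^*_v\|m^i_v\|^2\le2\beta^2E_s\kappa^*_{T+1}.$$
By Doob's maximal inequality, $\kappa^*_{T+1}\ge\alpha$ has conditional probability at most $\bar\kappa_s/\alpha$. Integrating over $\alpha\le T$ gives $E_s\kappa^*_{T+1}\le(1+\ln T)\bar\kappa_s$. So the second factor is $O(\beta^2J\bar\kappa_s)$. ■

For the next three claims fix $j\ge1$ and let $y=x-x^j$. Then $\|y_t\|\le2$, and $y_t=0$ for $t>T$. We first show that the observer learns little about $y_u$ in the $k$ steps before time $u$.

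**Claim 8** *For every $s$,*
$$E_s\sum_{v>s}\sum_{r=0}^{k-1}\|\hat\Delta_vy_{v+r}\|^2\lesssim\Lambda\beta J\,E_s\kappa_j.$$

**Proof** By (3), $E_tx_{t+r}=E_tx_{t+r+k}$ for all $r\ge0$. Hence $x^j_t=E_t(S_jx)_{t+k}$. Let $c(n)=\lambda_j^n$ for $n\ge1$, and $c(n)=0$ otherwise. Using (3), and then (4) at time $t+k$,
$$\begin{aligned}E_ty_{t+k}-y_t=x^j_t-E_tx^j_{t+k}&=E_t\sum_{v>t}c(v-t-k)\,m^j_v\\&=E_t\sum_{v>t}\big(c(v-t-k)-c(v-t)\big)\,b^j_v.\end{aligned}$$
In the last step we subtracted $E_t\sum_{v>t}c(v-t)m^j_v=0$. We then replaced $m^j_v$ by $b^j_v$, which is allowed because the coefficients are functions of $k$.

Now $\sum_n|c(n-k)-c(n)|=2\sum_{n=1}^k\lambda_j^n\le2\kappa_j$. By Claim 7,
$$E_s\sum_{t\ge s}\|E_ty_{t+k}-y_t\|\lesssim\beta J\,E_s\kappa_j.$$
The Lipschitz bound and Jensen's inequality give
$$\psi(y_t)\le E_t\psi(\hat E_ty_{t+k})+\Lambda\|E_ty_{t+k}-y_t\|.$$
Take $E_s$, sum over $t\ge s$, and substitute $u=t+k$ in the first term on the right:
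$$E_s\Big[\sum_{u\ge s}\psi(y_u)-\sum_{u\ge s+k}\psi(\hat E_{u-k}y_u)\Big]\lesssim\Lambda\beta J\,E_s\kappa_j.$$
Since $\psi\ge0$, the left side is at least $E_s\sum_{u\ge s}\big[\psi(y_u)-\psi(\hat E_{\max(s,u-k)}y_u)\big]$. Apply (1) with hats, separately for each value of $k$. The result is at least
$$\frac1{10}\,E_s\sum_{u\ge s}\ \sum_{\max(s,u-k)<v\le u}\|\hat\Delta_vy_u\|^2,$$
which is one tenth of the sum in the claim. ■

Next we deduce that the surprise at scale $j$ is close to the surprise at *some* finer scale. Define
$$D^j_v=\min_{i<j}\|m^i_v-m^j_v\|.$$

**Claim 9** *For every $s$ we have $E_s\big[\kappa_j\sum_{v>s}(D^j_v)^2\big]\lesssim\Lambda\beta J^2E_s\kappa_j$.*

**Proof** First fix any $i<j$. If $U$ denotes the shift by one step, then $S_j=(1-\lambda_j)(\mathrm{Id}-\lambda_jU)^{-1}$. Clearing denominators verifies that
$$S_i-S_j=\gamma\,S_i(\mathrm{Id}-S_j),\qquad\gamma=\frac{\lambda_j-\lambda_i}{(1-\lambda_i)\lambda_j}\in(0,1].$$
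Since $y_u=E_u((\mathrm{Id}-S_j)x)_u$, it follows that $x^i_t-x^j_t=\gamma E_t(S_iy)_t$. Define
$$w_t=\gamma\hat E_t(S_iy)_t-(x^i_t-x^j_t).$$
Then $\|w_t\|\le4$, and by (4), $w_t=\hat E_t\sum_{v>t}\lambda_i^{v-t}(m^i_v-m^j_v)$. Thus $w_{T+1}=0$ and
$$w_t=\lambda_i\hat E_tw_{t+1}+\lambda_i(b^i_{t+1}-b^j_{t+1}).$$
Lemma 3 with hats gives
$$\hat E_s\sum_{v>s}\|\hat\Delta_vw_v\|^2\le10\Lambda\,\hat E_s\sum_{v>s}\|b^i_v-b^j_v\|.\tag{5}$$
Applying $\hat\Delta_v$ to the definition of $w_v$ gives
$$m^i_v-m^j_v=\gamma\hat\Delta_v(S_iy)_v-\hat\Delta_vw_v+(b^i_v-b^j_v).\tag{6}$$
By Jensen's inequality and the bound $\|\hat\Delta_vy_u\|\le4$,
$$\|\hat\Delta_v(S_iy)_v\|^2\le2^{-i}\sum_{r=0}^{k-1}\|\hat\Delta_vy_{v+r}\|^2+16\lambda_i^k.\tag{7}$$

These three relations hold for each value of $k$, so we may now choose $i$ as a function of $k$. Take the largest $i\ge0$ with $2^i\le\kappa_j/(2J)$, or $i=0$ if there is none. Then $i<j$ and $2^{-i}\le4J/\kappa_j$. Also $\lambda_i^k\le1/T$, because either $\lambda_i=0$ or $k2^{-i}\ge2J$.

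Square (6) and sum over the at most $T$ times $v\in(s,T+1]$. Using (5), (7) and $\|b^i_v-b^j_v\|\le4$, we obtain
$$\kappa_j\,\hat E_s\sum_{v>s}(D^j_v)^2\lesssim J\,\hat E_s\sum_{v>s}\sum_{r=0}^{k-1}\|\hat\Delta_vy_{v+r}\|^2+\kappa_j+\Lambda\sum_{i'=0}^{j}\kappa_j\,\hat E_s\sum_{v>s}\|b^{i'}_v\|.$$
Take $E_s$ and apply Claims 7 and 8. ■

The weight $\kappa_j$ appears on both sides of Claim 9, and stopping times let us cancel it.

**Claim 10** *For every $s$ we have $E_s\sum_{v>s}(D^j_v)^2\lesssim\Lambda\beta J^3$.*

**Proof** Let $\bar\kappa_v=E_v\kappa_j\in[1,2^j]$. Since $D^j_v$ is $\mathcal H_v$-measurable, Claim 9 says that
$$E_\sigma\sum_{v>\sigma}\bar\kappa_v(D^j_v)^2\lesssim\Lambda\beta J^2\bar\kappa_\sigma.$$
This holds at every time $\sigma$ and for every history, so it also holds at stopping times.

For $h=0,\dots,j$, let $\sigma_h$ be the first time $t\ge s$, if any, with $\bar\kappa_t\le2^h$. Every $v>s$ with $\bar\kappa_v\in(2^{h-1},2^h]$ satisfies $v\ge\sigma_h$. These times therefore contribute at most
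$$16+2^{1-h}\sum_{v>\sigma_h}\bar\kappa_v(D^j_v)^2,$$
whose conditional expectation is $O(\Lambda\beta J^2)$. Sum over $h$. ■

**Claim 11** *We have $\beta\lesssim\Lambda J^5$.*

**Proof** By induction on $j$, $\|m^j_v-m^0_v\|\le\sum_{i=1}^jD^i_v$. Hence for every $j$,
$$\|m^j_v\|\le\|m^J_v\|+2\sum_{i=1}^JD^i_v.$$
At the coarsest scale, $x^J_t=\lambda_JE_tx^J_{t+1}+2^{-J}x_t$ and $T2^{-J}\le1$. So Lemma 3 gives $E_s\sum_{v>s}\|m^J_v\|^2\le20\Lambda$. By Claim 10,
$$E_s\sum_{v>s}\|m^j_v\|^2\le40\Lambda+8J\sum_{i=1}^JE_s\sum_{v>s}(D^i_v)^2\lesssim\Lambda\beta J^5.$$
By the minimality of $\beta$, we get $\beta^2\lesssim\Lambda\beta J^5$. ■

We can now prove the main result.

**Theorem 12** *For all $N,T\ge2$ there is an online algorithm such that, for every loss sequence, every $1\le k\le T$ and every action $a$,*
$$\sum_{t=1}^T\ell^t\cdot p^t\le\sum_{t=1}^{T-k}\ell^t\cdot p^{t+k}+\sum_{t=T-k+1}^T\ell^t_a+O\big(\sqrt T\log N\log^5T\big).$$

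**Proof** By Lemma 2 it suffices to bound the expected regret of (3). Since $\ell^t$ is part of $\mathcal H_{t+1}$, this regret is
$$-\sum_{t=1}^TE[\ell^t\cdot\Delta_{t+1}x_{t+k}]\le\sum_{t=1}^TE\|\Delta_{t+1}x_{t+k}\|.$$
Let $d_t=E_tx_{t+1}-x_t$ and $\hat d_t=\hat E_tx_{t+1}-x_t=d_t+b^0_{t+1}$. Both vanish for $t>T$. Because $k\ge1$, we have $E_{t+1}[x_{t+k+1}-x_{t+k}]=E_{t+1}\hat d_{t+k}$. Combined with (3), this gives
$$\Delta_{t+1}x_{t+k}=m^0_{t+1}-\Delta_{t+1}\hat d_{t+k},\qquad E_t\hat d_{t+k}=d_t.$$
By (1), the nonnegativity of $\psi$, and Claim 7 with $i=j=0$,
$$\begin{aligned}\sum_{t=1}^TE\|\Delta_{t+1}\hat d_{t+k}\|^2&\le10\,E\sum_{t=1}^T\big(\psi(\hat d_{t+k})-\psi(d_t)\big)\\&\le10\,E\sum_{t=1}^T\big(\psi(\hat d_t)-\psi(d_t)\big)\le10\Lambda\,E\sum_v\|b^0_v\|\lesssim\Lambda\beta J.\end{aligned}$$
By Cauchy–Schwarz, the expected regret is $O\big(\sqrt T(\beta+\sqrt{\Lambda\beta J})\big)$. By Claim 11 this is $O(\sqrt T\Lambda J^5)$. ■

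The bound also holds in expectation when the client advances actions $a_t$ drawn from $p^t$, provided $\ell^t$ is fixed before $a_t$ is drawn. The two regrets differ by the martingale $\sum_t(\ell^t-\ell^{t-k})\cdot(e_{a_t}-p^t)$, where $\ell^t=0$ for $t\le0$. By Azuma's inequality, its expected maximum over $k$ is $O(\sqrt{T\log T})$.

## 5. Lower bounds for reordering and time selection

We now show that Theorem 5 needs the rules to preserve order, and that Theorem 12 does not survive time selection.

The adversary begins with a phase of fresh coin flips. In each later phase it replays a random half of the surviving flips, each twice as often, until only one is left. An algorithm with low external regret must do well in the last phase. If it does well in one phase, it must do nearly as well in the phase before, or else the client brings the later decisions forward. But no algorithm does well in the first phase.

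**Theorem 13** *Let $N=2$ and $T\ge32$.*

*(a) There is a set of at most $T$ look-ahead rules, all with $F$ the identity, against which every algorithm has regret at least $T/(8(\log_2T+2))$ on some loss sequence.*

*(b) There is a set of at most $2\log_2T+1$ Boolean time selection functions such that every algorithm, on some loss sequence, has regret at least $T/(8(\log_2T+2)^2)$ for one of these functions and some advance rule.*

**Proof** Let $L$ be the largest integer with $(L+1)2^L\le T$, and let $n=2^L$. Then $3\le L\le\log_2T$ and $n\ge T/(2(L+2))$. We use phases $0,\dots,L$ of $n$ steps each, and give the remaining steps zero loss. The steps within a phase are indexed in binary order by $\omega\in\{0,1\}^L$.

Draw independently and uniformly a string $\sigma\in\{0,1\}^L$, a bit $\rho$, and an action $c(\omega)$ for each $\omega$. At step $\omega$ of phase $j$ the correct action is
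$$c(\sigma_1\cdots\sigma_j\,\omega_{j+1}\cdots\omega_L).$$
Let $\gamma_j$ be the algorithm's expected average loss in phase $j$. Then $\gamma_0=1/2$.

The client's rule is as follows. In phase $j<L$ it selects the steps $\omega$ with $\omega_{j+1}=\sigma_{j+1}$. At such a step it copies the play at step $\omega'$ of phase $j+1$, where $\omega'$ is $\omega$ with bit $j+1$ set to $\rho$. The two steps have the same correct action. In phase $L$ it plays $a=c(\sigma)$, by taking $\tau(t)=T+1$. At all other steps $\tau(t)=t$. The rule is determined by $(\sigma,\rho,a)$, so there are $4n\le T$ such rules.

The losses and plays up to the end of phase $j$ are independent of $\sigma_{j+1}$. So the algorithm's expected loss on the selected steps of phase $j$ is $n\gamma_j/2$. The rule's loss on these steps equals the algorithm's loss on the steps of phase $j+1$ whose bit $j+1$ is $\rho$. Since $\rho$ is independent of all losses, this has expectation $n\gamma_{j+1}/2$. In phase $L$ the rule loses nothing. The expected regret is therefore
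$$\sum_{j=0}^{L-1}\frac n2(\gamma_j-\gamma_{j+1})+n\gamma_L\ge\frac n4,$$
which proves (a).

For (b), one of these $L+1$ terms is at least $n/(4(L+1))$. The selected steps of phase $j<L$ form one of two fixed sets, and all of them are advanced by the same amount,
$$k=n+(\rho-\sigma_{j+1})2^{L-j-1}.$$
In phase $L$ the rule agrees with the advance rule $(T,a)$. So each term is the expected regret for an advance rule and one of $2L+1$ fixed time selection functions. ■

## 6. Arbitrary look-ahead rules with time selection

Although the convergence must be slow, sublinear regret remains possible. A look-ahead rule can only use information about the losses that the algorithm has put into its own play. We build a ladder of algorithms that use more and more bits of the losses. Each one competes with every modification of everything the previous one could have played.

**Theorem 14** *Consider any $K$ look-ahead rules and $M$ time selection functions. If $d\ge1$ is an integer with $T\ge(2Nd^2)^d\lceil\ln(2MK)\rceil$, then some algorithm has $R_H(I,\phi)\le3T/d$ for all of them, on every loss sequence. In particular, for fixed $N$ and $\ln(MK)\le\sqrt T$, the regret is $O(T\log\log T/\log T)$.*

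**Proof** For a sequence $p$ of distributions, let $L(p)=\sum_t\ell^t\cdot p^t$. Each pair $(I,\phi)$ defines an affine map $G$ on such sequences by
$$G(p)^t=I(t)f^t+(1-I(t))p^t,$$
and $R_H(I,\phi)=L(p)-L(G(p))$. Let $n_j=(2Nd^2)^j\lceil\ln(2MK)\rceil$.

We define randomized online algorithms at levels $0,\dots,d$, with independent seeds and outputs $q_0,\dots,q_d$. Level 0 always plays $e_1$. Level $j\ge1$ splits time into $n_j$ blocks of length $\lceil T/n_j\rceil\le2T/n_j$, padding with zero losses. For each block, its seed picks a uniform step $t$ and a uniform threshold in $[0,1]$. Comparing the entries of $\ell^t$ with the threshold gives a sample in $\{0,1\}^N$ with mean $\ell^t$.

Given the seeds of the lower levels, let $\mathcal S_j$ be the set of all sequences $G(q)$, where $G$ is one of the $MK$ maps and $q$ is a possible output of level $j-1$. This set does not depend on the actual losses. Level $j$ runs exponential weights over $\mathcal S_j$, updating at the end of each block. It charges each sequence the inner product of the sample with that sequence's distribution at the sampled step. At each step it plays the weighted average of the sequences.

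Given the seeds, the output of level $j$ is determined by $Nn_j$ bits. Hence
$$\ln|\mathcal S_{j+1}|\le n_0+Nn_j\le n_{j+1}/d^2.$$
Exponential weights with $m$ experts, $n$ rounds and losses in $[0,1]$ has regret at most $\sqrt{(n/2)\ln m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So the regret of level $j+1$ on its samples is at most $n_{j+1}/d$.

The weights used in a block are independent of that block's sampled step and threshold. Multiplying by the block length and taking expectations gives, for every $G$,
$$E\,L(q_{j+1})\le E\min_{q\in\mathcal S_{j+1}}L(q)+\frac{2T}d\le E\,L(G(q_j))+\frac{2T}d.$$
Let $H$ play $p=\frac1d\sum_{j=0}^{d-1}E\,q_j$, where the expectation is over the seeds. This is a deterministic online algorithm. Since $G$ is affine,
$$L(p)-L(G(p))\le\frac1d\sum_{j=0}^{d-1}\big(E\,L(q_j)-E\,L(q_{j+1})\big)+\frac{2T}d\le\frac{3T}d.\qquad■$$

## 7. Conclusion and open problems

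We have extended modification rules so that they may use the algorithm's later decisions. Competing with every uniform advance of one's own play costs only logarithmic factors more than external regret. Order-preserving rules still admit a polynomial rate, whereas reordering or time selection leaves only a logarithmic one.

The main open problem is computational. Theorem 12 passes through the minimax theorem, and the resulting linear program has exponential size. We do not know an efficient algorithm with the same guarantee, nor the right power of $\log T$. We also do not know whether the exponent $3/4$ in Theorem 5 is optimal. In particular, for advances combined with swaps the exponent lies between $1/2$ and $3/4$. The proof of Claim 8 subtracts a term that has mean zero only because the rule leaves the actions unchanged, so reaching $\sqrt T$ there would need a further idea.

## References

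H. Abdelraouf and J. S. Shamma. Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance. arXiv:2603.03173, 2026.

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51:2152–2162, 2005.

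Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. In *STOC*, 2024.

A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *ALT*, 2020.

S. Khot and A. K. Ponnuswami. Minimizing wide range regret with time selection functions. In *COLT*, 2008.

E. Lehrer. A wide range no-regret theorem. *Games and Economic Behavior*, 42:101–115, 2003.

M. Mohri and S. Yang. Conditional swap regret and conditional correlated equilibrium. In *NIPS*, 2014.

M. Mohri and S. Yang. Online learning with transductive regret. In *NIPS*, 2017.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

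M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48:1959–1976, 2002.
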